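# Conditional Variance Estimation in Regression Models with Vanishing Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how well a conditional variance can be estimated on the logarithmic scale when it may shrink with the sample size $n$. We find the minimax rate for the pointwise relative error, including its logarithmic factor, at every noise level up to one. The result is for independent data with a scalar covariate, a positive Hölder-$1/2$ design density, bounded conditional fourth moments and a mean of smoothness greater than one. If the mean and the log-variance have Lipschitz derivatives and the variance is of order $n^{-\eta}$, the rate changes form at $\eta=18/5$ and $\eta=13/3$, and uniformly consistent estimation is possible exactly when $\eta\le 6$. For $\eta\neq 0,6$, we prove the same exponents for autoregressions with Normal noise whose skeleton is a small smooth perturbation of the doubling map.

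**Keywords.** Conditional variance, divided difference, log-transformation, minimax rate, noisy chaos, small noise.

**Short title.** Vanishing Conditional Variance.

## 1 Introduction

Suppose that $n$ pairs are observed from
$$Y_i=m(X_i)+\sigma(X_i)\,\varepsilon_i,\qquad E(\varepsilon_i|X_i)=0,\quad E(\varepsilon_i^2|X_i)=1. \tag{1.1}$$
Fan and Yao (1998) estimate $\sigma^2(\cdot)$ by smoothing the squared residuals $\widehat r_i=\{Y_i-\widehat m(X_i)\}^2$. Chen, Cheng and Peng (2009) smooth $\log(\widehat r_i+n^{-1})$ instead, and their Remark 7 discusses other offsets $n^{-\eta}$.

On the logarithmic scale errors are relative, so a tiny variance is as legitimate a target as a large one. An offset sets a limit to this, because all squared residuals far below $n^{-\eta}$ receive nearly the same value. Is there an $\eta$ beyond which no method could have recovered the variance anyway? How does the best accuracy deteriorate on the way there? These questions matter for nearly deterministic data, such as a chaotic series with weak dynamic noise.

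The existing minimax theory concerns absolute error, for which variances of order one are the hardest. Wang, Brown, Cai and Levine (2008) settled the equispaced design. Shen, Gao, Witten and Han (2020) settled the univariate random design by using close pairs of covariates; see also Robins, Li, Tchetgen and van der Vaart (2008). Aronow and Lopatto (2026) and Dobriban, Mukherjee, Robins and Wang (2026) treat a constant variance, bounded away from zero, in several dimensions. For a scalar covariate and a Lipschitz mean, this theory says that the unknown mean does not affect the rate.

Small noise changes that conclusion. When $m$ and $\log\sigma^2$ have Lipschitz derivatives and $\sigma^2\asymp n^{-\eta}$, our results for independent data read as follows.

| Range of $\eta$ | Minimax relative error at a point |
|---|---|
| $0\le\eta\le 18/5$ | $n^{-2/5}$ |
| $18/5\le\eta\le 13/3$ | $n^{-(8-\eta)/11}$ |
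| $13/3<\eta\le 6$ | $n^{-(6-\eta)/5}(\log n)^{-2/5}$ |
| $\eta>6$ | bounded away from zero |

The estimator attaining these rates is built as follows. Let $m$ have smoothness $\alpha>1$, let $\log \sigma^2$ have smoothness $\beta>0$, and put $q=\lceil\alpha\rceil$. Call the cell $[j/n,(j+1)/n)$ *full* if it contains at least $q+1$ covariates. In a full cell keep the first $q+1$ observations, in order of index, and let $T_j\in[0,1]^{q+1}$ list their rescaled positions $nX_i-j$.

For a vector $t$ of $q+1$ distinct nodes, let $\mathcal D_tg$ be the linear combination of the values of $g$ at these nodes that vanishes on polynomials of degree below $q$ and whose squared coefficients sum to one. It is unique up to sign. Let $D_j$ be this contrast, with $t=T_j$, applied to the responses. We define $\widehat\sigma^2(x_0)=\widehat a_0$, where
$$\widehat a=\mathop{\rm argmin}_{a}\sum_{j\ {\rm full},\ |j/n-x_0|\le h}\Big\{\Lambda(T_j)D_j^2-\sum_{l<\lceil\beta\rceil}a_l\,(j/n-x_0)^l\Big\}^2. \tag{1.2}$$

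Taking one polynomially corrected close pair per cell is the idea of Aronow and Lopatto (2026) and Dobriban et al. (2026). What we add is the signed weight $\Lambda$. It collects nested clusters on all useful scales. It also cancels, on average, the contribution of $m$, even when that contribution is of the same order as the noise.

Section 2 specifies $\Lambda$ and $h$ and gives matching upper and lower bounds. Section 3 treats autoregression, where the errors generate the design. Section 4 removes the need to know the noise level, and Section 5 contains the proofs.

## 2 Minimax Rates

Let $[g]_\alpha$ be the Hölder constant of $g^{(\lceil\alpha\rceil-1)}$ with exponent $\alpha-\lceil\alpha\rceil+1$, and let $\|g\|_\alpha=[g]_\alpha+\sum_{l<\lceil\alpha\rceil}\sup|g^{(l)}|$. Fix $\alpha>1$, $\beta>0$, $L>0$, $B\ge3$ and $x_0\in(0,1)$. For a noise level $s\in(0,1]$, let $\mathcal P(s)$ consist of the models (1.1) that satisfy the following conditions.

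**(C1)** The pairs $(X_i,\varepsilon_i)$ are i.i.d., and $X_i$ has a density $p$ on $[0,1]$ with $p\ge 1/B$ and $\|p\|_{1/2}\le B$;

**(C2)** $E(\varepsilon_i^4|X_i)\le B$;

**(C3)** $\|m\|_\alpha\le L$, and $\sigma^2=s^2e^{\nu}$ with $\|\nu\|_\beta\le L$.

Put $k=\lfloor\alpha\rfloor$, $\kappa=\beta/(2\beta+1)$, $s_1^2=n^{-2\alpha+\kappa}$ and $s_2^2=n^{-2\alpha-2\kappa/(2\alpha-2+\kappa)}$. The *effective sample size* is
$$N=N(n,s)=\begin{cases} n, & s\ge s_1,\\ (n^{4\alpha}s^2)^{1/(2\alpha+\kappa)}, & s_2\le s\le s_1,\\ n^{\alpha+1}s\,\log^{k-1}(es_2/s), & s\le s_2.\end{cases} \tag{2.1}$$
We take $h=\min(x_0,1-x_0)\min\{1,N^{-1/(2\beta+1)}\}$. Write $u=n^\alpha s$. Let $\delta=\rho=N/n$ if $s\ge s_2$, and let $\delta=u$, $\rho=n^\alpha s_2$ otherwise. In all cases
$$\rho\le1,\qquad \delta=\min(u,\rho),\qquad N=n\delta\log^{k-1}(e\rho/\delta). \tag{2.2}$$

To define $\Lambda$, take a $C^\infty$ function $\chi\geq0$ with compact support in $(1/2,1)$ and $\int\chi^2=1$. Take a bounded even kernel $K_0$ on $[-1/2,1/2]$ with integral one and vanishing moments of orders $1,\dots,q-1$. Let $K=2K_0-K_0*K_0$ be its twicing kernel.

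Let $\mathcal B$ be the set of vectors $b=(4^{-l_1},\dots,4^{-l_{q-1}})$ with integers
$$q+q^{-1}\log_4(\rho/\delta)\ge l_1>\dots>l_{q-1}\ge1,$$
where we also require $l_{q-1}=1$ if $\alpha$ is not an integer. For $b\in\mathcal B$ put $\Omega=b_1\cdots b_{q-1}$ and $\lambda=c_0\delta/(b_1\Omega)$. Here $c_0\le1/8$ is a small positive constant depending only on $\alpha,\chi,K_0$.

Write $t=(x,y,z)$ with $z=(z_1,\dots,z_{q-1})$, and denote divided differences by square brackets. Let $\Gamma(t)$ be the sum of the squared coefficients of the linear form $\Delta g=\Omega\,(g[x,z]-g[y,z])$. Define
$$\Lambda_b(t)=\Gamma(t)\,\chi\Big(\frac{x-z_1}{b_1}\Big)\chi\Big(\frac{y-z_1}{b_1}\Big)K\Big(\frac{x-y}{b_1\lambda}\Big)\,I\Big(0\le z_1\le\frac12\Big)\prod_{i=2}^{q-1}I\Big(\frac{b_i}2<z_i-z_1\le b_i\Big),$$
and $\Lambda=\sum_b\Lambda_b\big/\sum_b\int\Lambda_b$.

For an estimator $V$ of $\sigma^2(x_0)$, write ${\rm RE}(V)=|V/\sigma^2(x_0)-1|$.

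**Theorem 1.** There is a constant $C$ such that, for all large $n$, all $s\in(0,1]$ with $N\ge1$ and all $a>0$,
$$\sup_{\mathcal P(s)}P\big\{{\rm RE}(\widehat\sigma^2(x_0))>aN^{-\kappa}\big\}\le C\,(a^{-2}+n^{-2\kappa}).$$

**Theorem 2.** There is a constant $c>0$ such that, for all large $n$ and all $s\in(0,1]$,
$$\inf_V\sup_{\mathcal P(s)}P\big\{{\rm RE}(V)\ge c\min(1,N^{-\kappa})\big\}\ge1/4.$$
This remains true if $s$ is known, the design is uniform, and the errors are $N(0,1)$ and independent of the design.

**Remark 1.** When $N\to\infty$, the estimator is positive with probability tending to one, and $N^{-\kappa}$ is also the minimax rate in probability for $\log\sigma^2(x_0)$. Uniform consistency is possible if and only if $N\to\infty$, that is, $n^{\alpha+1}s\log^{k-1}n\to\infty$. For the design $X_i=i/n$ it already fails when $s^2=n^{-\eta}$ with $\eta>2\alpha$; see the end of the proof of Theorem 2.

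**Remark 2.** At $s=1$, the middle line of (2.1) formally gives the rate found by Shen et al. (2020) for very rough means. Small noise makes this term bind for every $\alpha>1$. The last line has no counterpart in their theory.

**Remark 3.** In one dimension, the contrasts of Aronow and Lopatto (2026) and Dobriban et al. (2026) have bias $O(n^{-2\alpha}\delta^2)$ and use about $n\delta$ cells. Balancing these bounds in (1.2), for $\alpha=\beta=2$ and $18/5<\eta<6$, gives the relative error $n^{-(6-\eta)/6}$. Theorem 1 improves on this by a power of $n$ throughout that range.

**Remark 4.** The results concern rates. We have not optimized constants or studied finite samples, and (C2) excludes errors with infinite fourth moment.

## 3 Nonlinear Autoregression

One example in Chen et al. (2009) is a noisy logistic map. Close returns have long been used to separate dynamic noise from deterministic chaos; see Kaplan (1994). Theorem 2 does not apply to such series, since each error moves all later design points. We show that the exponents nevertheless persist for a class of expanding maps. Let
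$$X_{t+1}=2X_t+Y_t\pmod 1,\qquad Y_t=m(X_t)+\sigma(X_t)\,\varepsilon_t. \tag{3.1}$$
Here $X_1$ is uniform, the $\varepsilon_t$ are i.i.d. $N(0,1)$ and independent of $X_1$, and $X_1,\dots,X_{n+1}$ are observed. Let $\mathcal A(s)$ be the class of these models in which $m$ and $\nu$ have period one and satisfy (C3).

**Theorem 3.** Let $\alpha,\beta\ge2$, $L\le1/100$ and $s^2=n^{-\eta}$.

(i) If $0<\eta<2\alpha+2$, there are an estimator $V$ and a constant $C$ with ${\rm RE}(V)=O_p(N^{-\kappa}\log^Cn)$ uniformly over $\mathcal A(s)$. Moreover, for every $\zeta>0$,
$$\liminf_{n\to\infty}\,\inf_V\sup_{\mathcal A(s)}P\big\{{\rm RE}(V)\ge N^{-\kappa}n^{-\zeta}\big\}\ge1/2 .$$

(ii) If $\eta>2\alpha+2$, the last display holds with a positive constant in place of $N^{-\kappa}n^{-\zeta}$.

**Remark 5.** Theorem 3 determines exponents, but not logarithmic factors. It does not cover maps with a critical point, such as the logistic map.

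## 4 Bandwidth Selection

The bandwidth $h$ and the weight $\Lambda$ depend on $s$, which is usually unknown. Given $\alpha$, $\beta$ and $L$, a comparison in the spirit of Lepskii (1990) supplies it. Split the sample into two halves, and use $\lfloor n/2\rfloor$ in place of $n$ on each.

1. For $s'=1,1/2,1/4,\dots$, let $\Lambda'$ be the weight tuned to $s'$. On the first half, let $V(s')$ be the average of $D_j^2$ over all full cells with $\Lambda'(T_j)\ne0$, or zero if there are none. Let $\widehat s$ be the largest $s'$ with $V(s')\ge4L^2s'^2$, or one if there is none.

2. On the second half, compute (1.2) tuned to $\widehat s$. Call the result $\check\sigma^2(x_0)$.

**Theorem 4.** If $s=s_n\in(0,1]$ and $N(n,s_n)\to\infty$, then ${\rm RE}(\check\sigma^2(x_0))=O_p(N^{-\kappa})$ uniformly over $\mathcal P(s_n)$.

## 5 Proofs

The positive constants $c,C$ do not depend on $n$ or $s$, except that they may depend on $\eta$ in Lemma 2 and Theorem 3. We shall use
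$$(\delta/u)^2\rho^{2\alpha-2}\le CN^{-\kappa},\qquad\text{and}\qquad u^2N^{-\kappa}\le\rho^{2\alpha}\ \text{ if } s\le s_1. \tag{5.1}$$
For $s\ge s_1$ the first bound follows from $u^2\ge n^\kappa$. For $s_2\le s\le s_1$ both follow from $\rho^{2\alpha}=u^2(n\rho)^{-\kappa}$. For $s\le s_2$ they follow from $\rho^{2\alpha-2}=(n\rho)^{-\kappa}$, $u\le\rho$ and $nu\le N\le Cn\rho$. Also, by (2.2), multiplying $n$ or $s$ by $a\ge2$ changes $N$ by a factor of at most $a^C$.

**Lemma 1.** We have $\int\Lambda=1$, $\int|\Lambda|\le C$ and $\sup|\Lambda|\le Cn/N$. If $[g]_\alpha\le1$ on $[0,1]$, then $|\mathcal D_tg|\le\delta$ whenever $\Lambda(t)\ne0$, and
$$\Big|\int\Lambda(t)(\mathcal D_tg)^2\,dt\Big|\le C\delta^2\rho^{2\alpha-2}. \tag{5.2}$$

**Proof.** The $\Lambda_b$ have disjoint supports, and $|\mathcal B|\asymp\log^{k-1}(e\rho/\delta)$ because $k-1$ of the $l_i$ are free. Since $b_1\Omega\ge b_1^q\ge4^{-q^2}\delta/\rho$, we have $\lambda\le4^{q^2}c_0\rho$, which we may take to be at most one.

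Fix $b$ and an admissible $z$. Write $x=z_1+b_1v$ and $y=z_1+b_1v'$ with $v,v'\in[1/2,1]$. Put $\omega(x)=\prod_i(x-z_i)$ and $\psi(v)=\Omega/\omega(x)$. We have $b_i/4\le|x-z_i|\le b_i$, and $|z_i-z_l|\ge b_{\max(i,l)}/4$ for $i\ne l$. Hence $1\le|\psi|\le C$, each derivative of $\psi$ is bounded, and $|\omega'(z_i)|\ge c\,\Omega/b_i$.

The coefficients of $\Delta$ are $\psi(v)$, $-\psi(v')$ and
$$\frac{\Omega\,(x-y)}{\omega'(z_i)(z_i-x)(z_i-y)},\qquad i=1,\dots,q-1.$$
The latter are $O(\lambda)$ when $|v-v'|\le\lambda$. There, $\Gamma\ge2$ and $\Gamma=2\psi^2(v)+O(\lambda)$.

Put $K_\lambda=K(\cdot/\lambda)/\lambda$. For any function $H$, the integral $\int\Lambda_bH$ is $2^{1-q}c_0\delta$ times the average over admissible $z$ of
$$\iint\chi(v)\chi(v')K_\lambda(v-v')\,\Gamma H\,dv\,dv'. \tag{5.3}$$
For $H=1$, this equals $2\int\chi^2\psi^2+O(\lambda)$, which is at least one if $c_0$ is small. Thus $\int\Lambda_b\asymp\int|\Lambda_b|\asymp\delta$, while $\sup|\Lambda_b|\le C$. The first three claims follow from (2.2).

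A divided difference of $g$ of order $q$, on nodes of diameter $d$, is at most $d^{\alpha-q}$ in absolute value. Either $\alpha=q$, or $b_{q-1}=1/4$ and our nodes have $d\ge1/8$. So $|g[x,y,z]|\le8$. Since $\Delta$ annihilates polynomials of degree below $q$, we have $(\Delta g)^2=\Gamma\,(\mathcal D_tg)^2$. On the support of $\Lambda_b$, therefore,
$$|\mathcal D_tg|\le|\Delta g|\le8\,\Omega b_1\lambda\le\delta.$$

For (5.2), put $x_*=z_1+b_1$ and $G(v)=(g[x,z]-g[x_*,z])/b_1$, so that $|G|\le4$. Let $P$ be the polynomial of degree below $q$ that interpolates $g$ at $x_*,z$. Newton's formula gives $G=\psi F$, where
$$F(v)=(g-P)(z_1+b_1v)/(b_1\Omega).$$
Here $|F|\le4$ and $[F]_\alpha\le b_1^{\alpha-1}/\Omega\le4$. The last step uses $\Omega\ge b_1^{q-1}$ for integer $\alpha$, and $\Omega\ge b_1^{q-2}/4$ otherwise. On a fixed interval, $\sup|F|$ and $[F]_\alpha$ control the intermediate derivatives. Hence $\chi$, $\chi G$ and $\chi G^2$, extended by zero, have bounded $\|\cdot\|_\alpha$ norms on the line.

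Since $\Delta g=\Omega b_1\{G(v)-G(v')\}$, the integral (5.3) with $H=(\mathcal D_tg)^2$ equals
$$2\Omega^2b_1^2\big\{\langle\chi G^2,K_\lambda*\chi\rangle-\langle\chi G,K_\lambda*(\chi G)\rangle\big\}. \tag{5.4}$$
We now use the small bias identity for twicing kernels (Newey, Hsieh and Robins, 2004; compare Giné and Nickl, 2008). For $F_1,F_2$ among the three functions above,
$$\langle F_1,F_2\rangle-\langle F_1,K_\lambda*F_2\rangle=\langle F_1-K_{0,\lambda}*F_1,\;F_2-K_{0,\lambda}*F_2\rangle=O(\lambda^{2\alpha}).$$
As $\langle\chi G^2,\chi\rangle=\langle\chi G,\chi G\rangle$, (5.4) is $O(\Omega^2b_1^2\lambda^{2\alpha})=O(\delta^2\rho^{2\alpha-2})$. Summing over $b$ and normalizing proves (5.2). $\square$

**Proof of Theorem 1.** Condition on the cell to which each observation belongs. Different cells are then independent, and by (C1) each $T_j$ has density $1+O(n^{-1/2})$.

The function $g_j(v)=n^\alpha m\{(j+v)/n\}$ has $[g_j]_\alpha\le L$, and
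$$E(D_j^2|T_j)=\sigma^2(j/n)\{1+O(n^{-\min(\beta,1)})\}+n^{-2\alpha}(\mathcal D_{T_j}g_j)^2.$$
Where $\Lambda(T_j)\ne0$, Lemma 1 gives
$$n^{-\alpha}|\mathcal D_{T_j}g_j|\le Ln^{-\alpha}\delta\le Ls, \tag{5.5}$$
and so $E(D_j^4|T_j)\le Cs^4$. By Lemma 1, (5.1) and $\kappa<\min(\beta,1/2)$,
$$\big|E\{\Lambda(T_j)D_j^2\}-\sigma^2(j/n)\big|\le Cs^2N^{-\kappa},\qquad Var\{\Lambda(T_j)D_j^2\}\le Cs^4n/N. \tag{5.6}$$

Each cell is full with probability at least $c$. The indicators of these events have nonpositive covariances, because multinomial counts are negatively associated (Joag-Dev and Proschan, 1983). Divide $[x_0-h,x_0+h]$ into $2\lceil\beta\rceil$ equal parts. By Chebyshev's inequality, each part contains at least $cnh$ full cells, except with probability $C/(nh)\le Cn^{-2\kappa}$.

On this event, picking one full cell from every second part gives $\lceil\beta\rceil$ well separated nodes, and there are $cnh$ disjoint such selections. So the Gram matrix of (1.2), in the variable $(j/n-x_0)/h$, has all eigenvalues at least $cnh$. Hence $\widehat\sigma^2(x_0)$ is a linear combination of the $\Lambda(T_j)D_j^2$, with weights $O\{1/(nh)\}$ that reproduce polynomials of degree below $\lceil\beta\rceil$. By (5.6), its conditional mean squared error is at most
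$$Cs^4\{h^{2\beta}+N^{-2\kappa}+(Nh)^{-1}\}\le Cs^4N^{-2\kappa}.$$
Markov's inequality completes the proof. $\square$

**Proof of Theorem 2.** Take a uniform design and Normal errors. We join two mixtures by a path and bound the Fisher information along it.

*Step 1: the priors.* Let $\phi_0$ be a $C^\infty$ function with values in $[0,1]$, with compact support in $(-1,1)$, and equal to one on $[-1/2,1/2]$. Put $\phi=\phi_0\{(\cdot-x_0)/h\}$, $r=c_1\min(1,N^{-\kappa})$ and
$$\sigma_\theta^2=s^2(1+\theta\phi^2),\qquad 0\le\theta\le r.$$
These variances satisfy (C3) if $c_1\le1$ is small. We choose $c_1$ last.

Fix $\gamma\in(\alpha,k+1)$, and let $j_*$ be the least $j\ge0$ with $2^j\ge4/u$. Define the finite sum
$$m_\xi(x)=c_2n^{-\alpha}\sum_{j=0}^{j_*}2^{-j\gamma}\sum_l\sum_{a=0}^k\xi_{jla}\,(2^jnx-l)^a\phi_0(2^jnx-l).$$
The $\xi_{jla}$ are independent with density $\pi(v)\propto\exp\{-1/(1-v^2)\}$ on $(-1,1)$, and $\Pi$ denotes their joint density. Level $j$ has norm at most $Cc_22^{-j(\gamma-\alpha)}$, so $\|m_\xi\|_\alpha\le L/2$ for a small $c_2$.

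Define $\epsilon_0>0$ by $n^{\alpha+1}s_2=n^{2\epsilon_0}$. There are two cases.

(a) If $s>s_1$ or $s<s_2n^{-\epsilon_0}$, take $m=m_\xi$.

(b) Otherwise $N\ge n^{\epsilon_0}$, and we take
$$m=m_\xi+s(r-\theta)^{1/2}\phi Z,\qquad Z(x)=\sum_lZ_l\,\chi_0(\lceil2n/\rho\rceil x-l).$$
Here $\chi_0$ is $C^\infty$ with compact support in $(-1,1)$ and $\sum_l\chi_0^2(\cdot-l)=1$. Such partitions are also used by Aronow and Lopatto (2026). Until Step 4, the $Z_l$ are independent $N(0,1)$ variables. By (5.1) and $h\ge\rho/n$,
$$\|s\,r^{1/2}\phi Z\|_\alpha\le Cur^{1/2}\rho^{-\alpha}\max|Z_l|\le C(rN^\kappa)^{1/2}\max|Z_l|. \tag{5.7}$$

Given $\xi$ and the design $x=(x_i)$, the response vector is $N(m_\xi(x),s^2\Sigma)$ with $\Sigma\succeq I$. Let $\Phi={\rm diag}\{\phi(x_i)\}$, and let $R$ be the correlation matrix of the $Z(x_i)$. Then $A=\partial_\theta\Sigma$ equals $\Phi^2$ in case (a) and $\Phi(I-R)\Phi$ in case (b).

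Call $i$ *active* if $|x_i-x_0|\le h$ and, in case (b), another design point is at distance less than $\rho/n$ from $x_i$. Rows of $A$ with inactive index vanish. Moreover $|A_{ij}|\le1$, and $A_{ij}=0$ if $|x_i-x_j|\ge1/n$.

*Step 2: the score.* Let $d_{ia}$ be $n$ times the distance from $x_i$ to its $a$th nearest neighbour, truncated at one. Put
$$\tau_i=d_{i1}\cdots d_{ik}\,d_{i,k+1}^{\gamma-k}.$$
Suppose that $\tau_i>u$. Choose $j$ with $d_{i,k+1}/4<2^{-j}\le d_{i,k+1}/2$; then $j\le j_*$. Choose $l$ with $|2^jnx_i-l|\le1/2$.

The bump $\phi_0(2^jn\cdot-l)$ equals one at $x_i$. Any other design point in its support is among the $k$ nearest neighbours of $x_i$. Multiply the bump by the Lagrange polynomial that equals one at $x_i$ and vanishes at those points. In the variable $2^jnx-l$, this polynomial has degree at most $k$ and coefficients bounded by $C\prod_{a\le k}(d_{i,k+1}/d_{ia})$. We obtain a coefficient vector $v_i$, with at most $k+1$ nonzero entries, such that
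$$m_{v_i}(x_{i'})=I(i'=i),\qquad |v_i|\le Cn^\alpha/\tau_i.$$

Put $U_i=\langle v_i,\nabla\log\Pi(\xi)\rangle$. We integrate by parts in $\xi$, as in the proof of the van Trees inequality (Gill and Levit, 1995). For smooth $H$ this gives
$$\int(\partial_iH)(y-m_\xi(x))\,\Pi(\xi)\,d\xi=\int H(y-m_\xi(x))\,U_i\,\Pi(\xi)\,d\xi .$$

The $N(0,s^2\Sigma)$ density $\varphi$ satisfies $\partial_\theta\varphi=\frac12s^2\sum A_{ij}\partial_i\partial_j\varphi$. Apply the last identity with $H=\partial_j\varphi$ in the rows with $\tau_i>u$. The score of the mixture density $f_\theta(y|x)$ is then the posterior mean of
$$S=\frac12\sum_{i:\tau_i\le u}\sum_jA_{ij}\{w_iw_j-(\Sigma^{-1})_{ij}\}-\frac12\sum_{i:\tau_i>u}sU_i\sum_jA_{ij}w_j, \tag{5.8}$$
where $w=\Sigma^{-1}\{y-m_\xi(x)\}/s$.

Given $x$, the vector $w$ is $N(0,\Sigma^{-1})$ and independent of $\xi$, and $\Sigma^{-1}\preceq I$. The first double sum in (5.8) thus has second moment at most $2\sum_{\tau_i\le u}\sum_jA_{ij}^2$. The second has second moment at most $\sum_jE(\sum_{\tau_i>u}A_{ij}sU_i)^2$, and $E(sU_i)^2\le Cu^2/\tau_i^2$. Let $\mu_i$ count the design points within $2/n$ of $x_i$. The Cauchy–Schwarz inequality gives
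$$E(S^2|x)\le C\sum_{i\ \rm active}\mu_i^2\min(1,u^2/\tau_i^2). \tag{5.9}$$

*Step 3: counting clusters.* Let $\tau=V_1\cdots V_kV_{k+1}^{\gamma-k}$, with independent uniform variables $V_a$ on $[0,1]$. Put $\Psi(t)=E\min(1,t^2/\tau^2)$. For $t\le1$ and $v\ge t$ we have $P(V_1\cdots V_k\le v)\le Cv\log^{k-1}(e/t)$. Since $\gamma-k<1$, integrating over $V_{k+1}$ gives the same bound for $P(\tau\le v)$. Therefore
$$\Psi(t)\le\sum_{j\ge0}4^{1-j}P(\tau\le2^jt)\le Ct\log^{k-1}(e/t),\qquad t\le1. \tag{5.10}$$

Let $j$ be the number of $d_{i1},\dots,d_{i,k+1}$ that are below one. For an active point in case (b), $j\ge1$ and $d_{i1}<\rho$. Sum over $i$, over $j$, and over the at most $n^j$ choices of the $j$ nearest neighbours. Given the positions of these $j+1$ points, $E\mu_i^2\le C$. Now integrate over the positions, noting that $\min(1,u^2/\tau_i^2)$ decreases in each $d_{ia}$. This gives
$$E\sum_{i\ \rm active}\mu_i^2\min(1,u^2/\tau_i^2)\le Cnh\,\bar\rho\,\Psi(u/\bar\rho)\le CNh, \tag{5.11}$$
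where $\bar\rho=1$ in case (a) and $\bar\rho=\rho$ in case (b). The last inequality follows from (2.2), (5.10) and $\Psi\le1$. When $s<s_2n^{-\epsilon_0}$, it also uses $\log(e/u)\le C\log(es_2/s)$.

The Fisher information for $\theta$ is therefore at most $CNh$. So the mixtures at $\theta=0$ and $\theta=r$ are at total variation distance at most $Cr(Nh)^{1/2}\le Cc_1$.

*Step 4: bounded coefficients.* In case (b) we use moment matching, as in Wang et al. (2008). Only $\theta=0$ needs attention. Fix an even $M>2/(\kappa\epsilon_0)$. Replace the $Z_l$, one at a time, by bounded variables with the same first $M-1$ moments; Gauss quadrature supplies these.

Let $n_l$ count the design points in the $l$th bump. Given the design and all other coefficients, the vector $Y/s$ is a fixed shift of $N(Z_l\mathbf b,I)$, where $|\mathbf b|^2\le rn_l$. Taylor's formula in $L^1$ bounds the cost of one replacement by $C(rn_l)^{M/2}$. The $n_l$ are binomial with means at most one, and $\sum n_l\le2n$. So the total cost is at most $Cnr^{M/2}\to0$.

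By (5.7), both priors now satisfy (C3) if $c_1$ is small, and the two mixtures are within distance $1/2$. No number has relative error below $r/3$ for both $s^2$ and $s^2(1+r)$. The theorem follows.

For the equispaced design in Remark 1, use construction (b) with $\rho=1$, $r=c_1$, $h=\min(x_0,1-x_0)$ and Normal $Z_l$. Then $A=0$, so the two mixtures coincide. If $\eta>2\alpha$, the first inequality in (5.7) shows that (C3) holds with probability tending to one. $\square$

**Lemma 2.** Under the conditions of Theorem 3, let $\eta>0$ and $A_0>0$. There is an integer $J\asymp\log n$ such that the following hold for large $n$, uniformly over $\mathcal A(s)$.

(i) There is a density $p_n$ on the circle, with Lipschitz constant at most $0.03$, such that for every $t$ the law of $X_{t+J}$ given $X_1,\varepsilon_1,\dots,\varepsilon_t$ is within $n^{-A_0}$ of $p_n$ in total variation.

(ii) For $t<t'\le n$, the law of $X_t$ is within $n^{-A_0}$ of a law with density at most $2$, and $P\{{\rm dist}(X_t,X_{t'})\le v\}\le Cv+n^{-A_0}$.

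**Proof.** The errors involved are all at most $\log n$ in absolute value, except with probability smaller than any power of $1/n$. Given such errors, the series is obtained by composing maps $x\mapsto2x+g_t(x)$, where $g_t=m+\sigma\varepsilon_t$. For large $n$, both $|g_t'|$ and ${\rm Lip}(g_t')$ are at most $0.02$.

Let $\mathcal L$ be the operator by which one such map transports densities. Differentiating along the two inverse branches gives an inequality of the type of Lasota and Yorke (1973):
$${\rm Lip}(\mathcal Lf)\le0.52\,{\rm Lip}(f)+0.01\sup|f|\le0.53\,{\rm Lip}(f)+0.01\,\big|\textstyle\int f\big|.$$
Hence all images of the uniform density have Lipschitz constant at most $0.03$, and differences of densities contract by the factor $0.53$.

Given $X_{t+1}$, the density of $X_{t+2}$ has Lipschitz constant at most $Cs^{-2}$. Compare its image under the next $J-2$ maps with the image of the uniform density. Taking $p_n$ to be the average of the latter over the bounded errors proves (i).

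Given the bounded errors, $X_t$ has density at most $2$, and $X_{t'}=F(X_t)$ for a composition $F$. The circle splits into arcs $\mathcal I$, each mapped by $F$ once around the circle. On each arc $\log F'$ varies by at most $C$, because the inverse branches contract geometrically. So $F'-1\ge F'/3\ge c/|\mathcal I|$ there, while $F(x)-x$ increases by less than one. It is therefore within $v$ of an integer on a subset of $\mathcal I$ of measure at most $Cv|\mathcal I|$. Summing over the arcs proves (ii). $\square$

**Proof of Theorem 3.** *Upper bound.* With probability tending to one, all $|Y_t|<1/2$, so the $Y_t$ can be recovered from the series. By Lemma 2(i) with $A_0=2$, the pairs $(X_{jJ},Y_{jJ})$, $2\le j\le n/J$, are within $o(1)$ in total variation of an i.i.d. sample from a member of $\mathcal P(s)$. Apply Theorem 1 to them. Their effective sample size is at least $N/\log^Cn$.

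*Lower bound.* Fix a small $\zeta>0$ and put $n'=\lceil n^{1+\zeta}\rceil$. Use the priors of Step 1 with $n'$ in place of $n$, with bumps indexed periodically and with Normal $Z_l$. From now on $u,\rho,h,\tau_i$ and $N'=N(n',s)$ refer to $n'$.

If $\eta<2\alpha+2$, take $r=n^{-3\zeta}N'^{-\kappa}$. If $\eta>2\alpha+2$, take $r=c_1$, and take $\zeta$ so small that $n^{4\zeta}N'\to0$; we are then in case (a). Fix an integer $M>1/\zeta$. Then fix $A_0>M+1$ so large that $n^{k+2-A_0}\le N'h$, and let $J$ be given by Lemma 2.

Let $\Xi$ be the largest of $1$ and all the $|\varepsilon_t|$, $|Z_l|$ and $|(\pi'/\pi)(\xi_{jla})|$. There are polynomially many of these variables, each with all moments finite. So $E\{\Xi^4I(\Xi>n^\zeta)\}\le n^{-A_0}$ for large $n$. By (5.7), the random model belongs to $\mathcal A(s)$ except with probability $n^{-A_0}$, for every $\theta$. Thus Lemma 2 applies conditionally on the coefficients, outside a negligible event.

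Let $T$ be the largest $t\le n$ for which $X_1,\dots,X_t$ have the following two properties:

- any two of them within distance $2M/n'$ are at least $J$ apart in time;
- no arc of length $2M/n'$ contains more than $M$ of them.

By Lemma 2, uniformly in $\theta$,
$$P(T<n)\le CnJ/n'+Cn^{M+1}(n'^{-M}+n^{-A_0})\to0.$$
We may reveal $\mathcal F_t=\sigma(X_1,Y_1,\dots,Y_t)$, and at a cost $o(1)$ in total variation we may stop at $T$. Both $X_t$ and the event $\{t\le T\}$ are $\mathcal F_{t-1}$-measurable.

For fixed coefficients, the likelihood up to time $t$ is the regression likelihood evaluated at $x_{i+1}=2x_i+y_i \pmod 1$. The mixture density and the posterior of $\xi$ are therefore given by the same formulas as in Step 2, and the score is still the posterior mean of (5.8). However, $w$ is no longer Normal given the design, so (5.9) must be replaced.

Link two design points if they are within $2/n'$. Different connected components involve disjoint sets of coefficients. So the mixture density and the posterior both factorize, and the score at time $t$ is
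$$\ell_t=\sum_QE(S_Q|\mathcal F_t).$$
Here $Q$ runs over the components of $X_1,\dots,X_t$, and $S_Q$ is (5.8) restricted to $Q$. Each summand is a function of the data in $Q$ alone.

The point $X_t$ joins at most two old components into a new one, $Q_t$. Hence $\ell_t-\ell_{t-1}$ consists of at most three terms, all from subsets of $Q_t$.

Up to time $T$, components have at most $M$ points. Since $\Sigma\succeq I$, this gives $|w_i|\le C\Xi$. Also $|sU_i|\le C\Xi u/\tau_i$. Thus
$$S_Q^2\le C\,\Xi^4\sum_{i\in Q,\ i\ \rm active}\min(1,u^2/\tau_i^2).$$
As points are added, $\tau_i$ can only decrease, and active points stay active. Each $i$ lies in $Q_t$ for at most $M$ values $t\le T$. The scores $\ell_t$ form a martingale, so Jensen's inequality gives
$$E\ell_T^2=E\sum_{t\le T}(\ell_t-\ell_{t-1})^2\le C\,E\Big\{\Xi^4\sum_{i\le T,\ i\ \rm active}\min(1,u^2/\tau_i^2)\Big\},$$
where activity and $\tau_i$ are evaluated at time $T$.

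In this sum, a point and its neighbours within $1/n'$ are pairwise at least $J$ apart in time. By Lemma 2, any $k+2$ or fewer points so separated have a joint law within $Cn^{-A_0}$ of one with bounded density. The union bound leading to (5.11), without the factor $\mu_i^2$, therefore applies. It yields
$$E\ell_T^2\le Cn^{4\zeta}(N'h+n^{k+2-A_0})\le Cn^{4\zeta}N'h.$$

The mixtures at $\theta=0$ and $\theta=r$ are thus at distance at most $Crn^{2\zeta}(N'h)^{1/2}+o(1)=o(1)$. Conditioning the priors on $\mathcal A(s)$ changes this by $o(1)$. So every estimator has relative error at least $r/3$ with worst-case probability at least $1/2-o(1)$.

This proves (ii). In (i), $r/3\ge N^{-\kappa}n^{-C'\zeta}$ for large $n$, where $C'$ depends only on $\alpha$ and $\beta$. Since $\zeta$ is arbitrarily small, (i) follows. $\square$

**Proof of Theorem 4.** Define $W(s')$ like $V(s')$, but with $m$ subtracted from the responses. By (5.5) applied to the weight $\Lambda'$,
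$$V(s')\le2W(s')+2L^2s'^2,\qquad W(s')\le2V(s')+2L^2s'^2.$$
Since $EW(s')\le e^Ls^2$, the first inequality gives $P\{V(s')\ge4L^2s'^2\}\le Cs^2/s'^2$. So the probability that some grid value $s'\ge as$ qualifies is at most $C/a^2$.

Next take the largest grid value $s'$ with $s'^2\le e^{-L}s^2/(20L^2+1)$. Then $s'\asymp s$. By Lemma 1, the set $\{\Lambda'\ne0\}$ has volume at least $1/\sup|\Lambda'|\ge cN/n$. With probability tending to one there are at least $cn$ full cells, so the number of terms in $W(s')$ tends to infinity in probability.

Given the design, these terms are independent, with means at least $e^{-L}s^2$ and variances at most $Cs^4$. Hence $W(s')\ge e^{-L}s^2/2\ge10L^2s'^2$ with probability tending to one, and then $s'$ qualifies.

It follows that $\log(\widehat s/s)=O_p(1)$ uniformly. On the event $1/a\le\widehat s/s\le a$, the model belongs to $\mathcal P(\widehat s)$ with $L$ replaced by $L+2\log a$, and $N(\lfloor n/2\rfloor,\widehat s)\asymp N$. The estimator (1.2) does not depend on $L$. Theorem 1, applied conditionally on the first half, completes the proof. $\square$
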